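# The price of unknown variances in regression: a sharp Kantorovich inequality for arbitrary estimators

Claude

*Autonomous unpublished manuscript*

*Summary:* In a regression with independent errors, suppose that all we know about the variances is that their ratios do not exceed $K$. Least squares then retains at least the fraction $4K/(K+1)^2$ of the efficiency of optimally weighted least squares. We find the largest fraction that any estimator can guarantee. It depends neither on the design nor on the dimension. For errors with mean zero it equals $4K/(K+1)^2$. For symmetric errors it has this value if and only if $K\le 13.02\ldots$, and it behaves like $0.489\,K^{-1/2}$ for large $K$. For symmetric unimodal errors the threshold is $3.91\ldots$ and the behaviour is $0.753\,K^{-1/4}$. A single explicit one-step weighted $M$-estimator attains the bounds for symmetric, unimodal and normal errors and for all $K$. We also describe all variance profiles for which least squares cannot be improved, and prove a finite-sample bound for linear models of any dimension.

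## 1. Introduction

**1.1.** Consider observations
$$X_i=f_i(\theta)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$
where the functions $f_i$ are known and $\theta\in\Theta\subset\mathbb R^d$. The errors are independent, with unknown laws $F_i$, zero means and variances $\sigma_i^2$. When the variances are known, weighted least squares has asymptotic covariance $W_n^{-1}$, where
$$W_n=\sum_{i=1}^n\sigma_i^{-2}\dot f_i\dot f_i^{\top}$$
and the dot denotes the gradient. For a scalar parameter, Linke [15] showed that one explicit weighted Newton step from a preliminary estimator already has this accuracy.

Remark 7 of [15] points out that the optimal weights are unavailable when the $\sigma_i^2$ are unknown. Proposition 3 there bounds the damage done by wrong weights. If the variances differ by a factor of at most $K$, its proof shows that equal weights have efficiency at least
$$\frac{4K}{(K+1)^2}. \tag{2}$$
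This is the Kantorovich bound. (The bound displayed in that proposition applies to standard deviations rather than variances.)

No fixed weights improve on (2) in the worst case. However, weights may also depend on the residuals, and a residual carries some information on its own variance. This leads to the question studied here: *what efficiency can be guaranteed when all estimators are allowed?*

**1.2.** We answer it for four classes $\mathcal C_\nu$ of error laws. Within a class, each observation may have its own law. The best guaranteed efficiency $e_\nu(K)$ is the same for all regular designs, and behaves as follows.

| Error laws | $e_\nu(K)$ equals (2) | $e_\nu(K)$ as $K\to\infty$ |
|---|---|---|
| $\mathcal C_0$: mean zero | for all $K$ | $\sim 4K^{-1}$ |
| $\mathcal C_1$: symmetric | iff $K\le 13.02\ldots$ | $\sim 0.489\,K^{-1/2}$ |
| $\mathcal C_3$: symmetric unimodal | iff $K\le 3.91\ldots$ | $\sim 0.753\,K^{-1/4}$ |
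| $\mathcal C_\infty$: centred normal | iff $K=1$ | $\asymp K^{-1/4}$ |

Exact expressions for the rounded constants are given in Theorem 3. The indices $1$ and $3$ come from a more general fact: least squares is minimax in $\mathcal C_\nu$ exactly when the variances are no more unequal, in the Lorenz order, than a chi-square variable with $\nu$ degrees of freedom.

**1.3.** For linear estimators, bounds of type (2) go back to Tukey [22]; see also [3], [13], and [24] for recent minimax results within generalized least squares. If the variances depend smoothly on the design, nothing need be lost [5]. We assume no such structure.

The problem with one unknown variance per observation is of Neyman–Scott type [19]. The device of treating such nuisance parameters as a sample from a mixing law is well known; see Bickel and Klaassen [2]. Bryan, Zhou and Li [4] study estimators based on the Student likelihood under unknown heteroscedasticity and observe numerical gains over least squares.

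Another line of work finds rates, up to logarithmic factors, for a common mean [7], [8], [11], [14] and for linear regression [6]. The two-component normal mixture that gives our upper bound for $e_\infty(K)$ is of the kind used by Liang and Yuan [14]. To our knowledge, the exact efficiencies, the thresholds and the Lorenz criterion have not been obtained before, even for a common mean.

The duality between score functions and least Fisher information is Huber's [12, Ch. 4]. Our estimator follows the adaptive constructions of [1] and [18], with trigonometric moments as in [10].

**1.4.** In §2 we construct the estimator, state the minimax theorem and evaluate the bound. In §3 we treat linear models of unrestricted dimension and give examples. All proofs of the theorems are in §4.

## 2. Main results

**2.1.** All objects in (1) may depend on $n$, while $d$ and $K$ are fixed. We choose units so that $1\le\sigma_i^2\le K$. Fix a point $\theta_0$ of the open set $\Theta$, evaluate $W_n$ at $\theta_0$, and put
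$$A_n=\sum_i\dot f_i(\theta_0)\dot f_i(\theta_0)^\top,\qquad z_i=A_n^{-1/2}\dot f_i(\theta_0),\qquad B_n(R)=\{t:|A_n^{1/2}(t-\theta_0)|\le R\}.$$
We use the following conditions.

$(\mathbf R_1)$. The $f_i$ are continuously differentiable, $A_n$ is nonsingular, and $\ell_n:=\max_i|z_i|^2\to0$.

$(\mathbf R_2)$. For every $R$ we have $B_n(R)\subset\Theta$ for large $n$, and
$$\omega_n(R):=\sup_{t\in B_n(R)}\sum_i\big|A_n^{-1/2}\dot f_i(t)-z_i\big|^2\to0 .$$

$(\mathbf R_3)$. There is an estimator $\theta_n^*$ such that, for every $R$, $A_n^{1/2}(\theta_n^*-\theta)=O_p(1)$ uniformly in $\theta\in B_n(R)$ and in the error laws considered. The number of its possible values in $B_n(R)$ is bounded in $n$.

The last requirement is Le Cam's discretization, and is met in the examples by rounding. Choose integers $m=m_n\to\infty$ such that
$$m^k\big(\ell_n+\omega_n(R)\big)\to0\qquad\text{for all }k,R. \tag{3}$$
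Such a sequence always exists. If the eigenvalues of $A_n$ are of order $n$ and the gradients are uniformly bounded and Hölder continuous, one can take $m=\lceil\log n\rceil$.

Put $\phi(x)=(\sin(kx/m))_{k=1}^{m^2}$, $r_i=X_i-f_i(\theta_n^*)$ and $h_i=\dot f_i(\theta_n^*)$. With $\otimes$ denoting the Kronecker product, let
$$\hat S=\sum_i\phi(r_i)\otimes h_i,\qquad \hat J=\sum_i\phi'(r_i)\otimes h_ih_i^\top,\qquad \hat V=\sum_i\big(\mathrm{Id}+\phi(r_i)\phi(r_i)^\top\big)\otimes h_ih_i^\top .$$
Our one-step weighted $M$-estimator is
$$\theta_n^{**}=\theta_n^*+\big(\hat J^\top\hat V^{-1}\hat J\big)^{-1}\hat J^\top\hat V^{-1}\hat S. \tag{4}$$
We compare it with the one-step least squares estimator
$$\theta_n^{LS}=\theta_n^*+\Big(\sum_ih_ih_i^\top\Big)^{-1}\sum_ih_ir_i .$$

Let $\Psi$ be the set of odd, infinitely differentiable functions with compact support, and put
$$Q(\psi,F)=\int(2\psi'-\psi^2)\,dF .$$
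The sign $\preceq$ denotes the usual order on symmetric matrices.

**Theorem 1.** *Assume $(R_1)$–$(R_3)$, and let the errors be symmetric with variances in $[1,K]$. Then $\theta_n^{**}$ is defined with probability tending to one, and*
$$A_n^{1/2}(\theta_n^{**}-\theta)=\zeta_n+o_p(1),\qquad \operatorname{Cov}\zeta_n\preceq\mathcal I_n^{-1}.$$
*Here $\zeta_n$ is a sum of independent centred vectors whose norms are uniformly $o(1)$. The matrices $\mathcal I_n$ are nonrandom and positive definite, their inverses are bounded, and for every $\psi\in\Psi$*
$$\mathcal I_n\succeq\sum_iQ(\psi,F_i)z_iz_i^\top-o(1)\,\mathrm{Id}. \tag{5}$$
*For every $R$, these statements are uniform in $\theta\in B_n(R)$ and in the error laws.*

In particular, by Lindeberg's theorem, $\theta_n^{**}$ is asymptotically normal.

**2.2.** Write $I(F)=\int p'^2/p$ if $F$ has an absolutely continuous density $p$, and $I(F)=\infty$ otherwise. We also write $I(p)$.

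For $\nu=1,3$, let $\mathcal D_\nu$ be the set of pairs $(v,F)$ with $v\in[1,K]$, $F\in\mathcal C_\nu$ and $\operatorname{Var}F\le v$. A unimodal law may have an atom at zero. Let $\mathcal D_\infty$ be the set of pairs $(v,\mathcal N(0,v))$ with $v\in[1,K]$. We call $v$ the *label* of $F$. These sets are compact for weak convergence.

For a probability measure $\Pi$ on $\mathcal D_\nu$, let $G_\Pi$ be the law of the label and let $F_\Pi=\int F\,d\Pi$. For a law $G$ on $[1,K]$, put $\bar v(G)=\int v\,dG$ and $w(G)=\int v^{-1}dG$. Define
$$I_0(G)=\frac1{\bar v(G)},\qquad I_\nu(G)=\min_{\Pi:\,G_\Pi=G}I(F_\Pi)\quad(\nu=1,3,\infty),\qquad e_\nu(K)=\min_G\frac{I_\nu(G)}{w(G)}. \tag{6}$$

Fix nonzero vectors $c_n$. The risk of a sequence of estimators $T=(T_n)$, relative to optimally weighted least squares, is
$$\mathcal R_\nu(T)=\lim_{b\to\infty}\limsup_{n\to\infty}\ \sup\ \mathbf E\min\Big\{b,\ \frac{(c_n^\top(T_n-\theta))^2}{c_n^\top W_n^{-1}c_n}\Big\}.$$
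The supremum is over $\theta\in B_n(b)$ and over all $F_1,\dots,F_n\in\mathcal C_\nu$ with variances in $[1,K]$.

**Theorem 2.** *Assume $(R_1)$ and $(R_2)$, and let $\nu\in\{0,1,3,\infty\}$. Every sequence of estimators satisfies*
$$\mathcal R_\nu(T)\ge 1/e_\nu(K),$$
*even with $\liminf$ in place of $\limsup$. Under $(R_3)$, equality is attained by $\theta_n^{LS}$ for $\nu=0$ and by $\theta_n^{**}$ for $\nu=1,3,\infty$.*

*Remark 1.* The estimator (4) uses neither $\nu$, nor $K$, nor the normalization of the variances. Theorems 1 and 2 hold for variances in any fixed interval $[s,Ks]$. In the proofs, replace $\psi(x)$ by $s^{-1/2}\psi(s^{-1/2}x)$.

To evaluate the bound, let $x_\nu(u)$ be the $u$-quantile of $\chi^2_\nu$. The Lorenz curve of $\chi^2_\nu$ is
$$L_\nu(u)=\mathbf P\big(\chi^2_{\nu+2}\le x_\nu(u)\big).$$
Define also
$$\gamma=16\max_{0<s<1/4}\sqrt{1-4s}\ \frac{\Gamma(s+1/2)}{\Gamma(s)}\approx2.258,$$
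$$\beta(a)=12\sqrt3\Big(\frac{8a^{3/2}}{105}+\frac{4a^{1/2}}{15}+\frac4{3a^{1/2}}\Big),\qquad a_*=\frac{\sqrt{889}-7}{12},\qquad\beta=\beta(a_*)\approx31.89 .$$

**Theorem 3.** *(a) We have $e_\infty(K)\ge e_3(K)\ge e_1(K)\ge e_0(K)=4K/(K+1)^2$. For $\nu=1,3$, the equality $e_\nu(K)=e_0(K)$ holds if and only if*
$$K\le K_\nu:=\frac1{L_\nu(1/2)}-1;\qquad K_1=13.02\ldots,\quad K_3=3.91\ldots$$
*For $\nu=\infty$ it holds only when $K=1$.*

*(b) As $K\to\infty$,*
$$K^{1/2}e_1(K)\to\frac{\sqrt3\,\gamma}{8}\approx0.489,\qquad K^{1/4}e_3(K)\to\sqrt{\frac{8\gamma}{\beta}}\approx0.753 .$$
*All limit points of $K^{1/4}e_\infty(K)$ lie in $[\sqrt{8\gamma/\beta},\,2^{1/4}]$.*

We do not evaluate the asymptotic constant for normal errors. The theorem shows that, for large $K$, normality adds a factor of less than $1.6$ to what unimodality gives.

*Remark 2.* No convex loss reaches the order $K^{-1/4}$. Put $\delta=K^{-1/2}$ and consider a common mean with normal errors. After rescaling, let a fraction $\delta$ of them have variance $\delta^2$ and the rest variance $1$. Let $p$ be their average density, let $\psi$ be odd and nondecreasing, and put $N^2=\mathbf E\psi^2(\xi)$ with $\xi$ standard normal. Then
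$$\int p\,d\psi=(1-\delta)\mathbf E\,\xi\psi(\xi)+\mathbf E\,\xi\psi(\delta\xi)\le2N,\qquad\int\psi^2p\ge(1-\delta)N^2 .$$
The average precision is at least $1/\delta$. So the efficiency of the $M$-estimator with score $\psi$ is at most $4/(\sqrt K-1)$.

**2.3.** For $d=1$ we can replace the number $K$ by the whole *variance profile* $G_n=\sum_iz_i^2\delta_{\sigma_i^2}$. Given a law $G$ on $[1,K]$, put
$$\mathcal R_{\nu,G}(T)=\lim_{\kappa\downarrow0}\lim_{b\to\infty}\limsup_{n\to\infty}\ \sup\ \mathbf E\min\{b,\ A_n(T_n-\theta)^2\}.$$
The supremum is as before, but restricted to arrays whose profile is within Lévy distance $\kappa$ of $G$. Let $L_G(u)=\bar v(G)^{-1}\int_0^uG^{-1}(t)\,dt$ be the Lorenz curve of $G$.

**Theorem 4.** *Let $d=1$ and assume $(R_1)$–$(R_3)$. Then*
$$\min_T\mathcal R_{\nu,G}(T)=1/I_\nu(G),\qquad \mathcal R_{\nu,G}(\theta^{LS})=\bar v(G),$$
*and for $\nu\ne0$ the minimum is attained by $\theta_n^{**}$. For $\nu=1,3$, least squares attains the minimum if and only if*
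$$L_G(u)\ge L_\nu(u)\qquad\text{for all }u\in(0,1). \tag{7}$$
*For $\nu=\infty$ it does so if and only if $G$ is a point mass.*

Thus, when (7) fails, the estimator (4) is asymptotically strictly more accurate than least squares for *every* array from $\mathcal C_\nu$ with limiting profile $G$.

## 3. Applications to regression problems

**3.1.** Consider the linear model $X=Z\theta+\varepsilon$, where $Z$ is an $n\times d$ matrix of rank $d$. Let $\ell$ be the largest diagonal entry of $H=Z(Z^\top Z)^{-1}Z^\top$. For fixed $d$, all conditions of §2 reduce to $\ell\to0$. As $\theta_n^*$ one takes the least squares estimator rounded to the lattice $(Z^\top Z)^{-1/2}\mathbb Z^d$.

For this model there is also a finite-sample inequality, with no restriction on $d$ and no truncation of the loss. We use a fixed number of steps of Huber's iteration with modified residuals [12, Ch. 7]:
$$\theta^{(0)}=(Z^\top Z)^{-1}Z^\top X,\qquad\theta^{(t+1)}=\theta^{(t)}+\eta\,(Z^\top Z)^{-1}Z^\top\psi\big(X-Z\theta^{(t)}\big).$$
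Here $\psi$ acts coordinatewise.

**Theorem 5.** *Let $\nu\in\{1,3,\infty\}$ and $0<e<e_\nu(K)$. There are $\psi\in\Psi$, $\eta>0$ and an integer $k$, depending only on $\nu,K,e$, with the following property. Let $n,d,Z,\theta$ be arbitrary, and let the errors have laws in $\mathcal C_\nu$, variances in $[1,K]$ and $\mathbf E|\varepsilon_i|^{2k+2}\le B$. Then $\theta^{(k)}$ is unbiased and*
$$\operatorname{Cov}\theta^{(k)}\preceq\big(1/e+C\sqrt\ell\big)\,W_n^{-1},\qquad C=C(\nu,K,e,B).$$

The constant $e_\nu(K)$ cannot be increased here. Indeed, our proof of the lower bound in Theorem 2 allows $d$ to depend arbitrarily on $n$, and uses only errors with uniformly bounded exponential moments.

For normal errors the moment condition is automatic. Unlike the classical expansion of $M$-estimators in growing dimension [17], Theorem 5 does not require $\ell$ to decrease as a power of $n$.

**3.2.** We give two examples.

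**Example 1.** In the Michaelis–Menten model of [15, Example 3], $f_i(\theta)=a_i/(1+b_i\theta)$ and $\theta>0$. Let all $a_i,b_i$ lie in a fixed compact subset of $(0,\infty)$. The explicit estimator $\tilde\theta=\sum(a_i-X_i)/\sum b_iX_i$ of [16] satisfies
$$\tilde\theta-\theta=-\frac{\sum(1+b_i\theta)\varepsilon_i}{\sum b_iX_i}=O_p(n^{-1/2}),$$
locally uniformly in $\theta$ and uniformly in the error laws. Rounding it to a multiple of $n^{-1/2}$ gives $(R_3)$. Conditions $(R_1)$, $(R_2)$ and (3) hold with $m=\lceil\log n\rceil$. So (4) is a closed-form minimax estimator in this model for symmetric errors with unknown variances.

**Example 2.** Suppose the profile gives weight $u$ to the variance $1$ and weight $1-u$ to the variance $K$. Then $L_G$ is piecewise linear with one vertex. Since $L_\nu$ is convex, (7) becomes
$$\frac{u}{u+(1-u)K}\ge L_\nu(u). \tag{8}$$

By contrast, suppose the standard deviations are uniformly distributed on $[1,\sqrt K]$. The function $\sqrt{x_1(u)}$ is convex and vanishes at zero, so $x_1(u)/G^{-1}(u)$ is increasing. The two quantile functions, divided by their means, therefore cross once, and (7) holds for $\nu=1$. For this profile symmetry alone never allows a minimax improvement on least squares, however large $K$ is.

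## 4. Proofs

**4.1.** For a symmetric law $F$,
$$I(F)=\sup_{\psi\in\Psi}Q(\psi,F). \tag{9}$$
This is the variational formula for Fisher information [12, §4.4]. Odd functions suffice because the even part of $\psi$ leaves $\int\psi'dF$ unchanged and can only increase $\int\psi^2dF$. By (9), $I(F_\Pi)$ is lower semicontinuous in $\Pi$, so the minima in (6) are attained. They are finite because normal components are admissible.

We also use two classical inequalities:
$$I(F)\operatorname{Var}F\ge1,\qquad \bar v(G)\,w(G)\le\frac{(K+1)^2}{4K}. \tag{10}$$
The first is an equality only for normal $F$. The second is an equality only for $G=(\delta_1+\delta_K)/2$. Hence $I_\nu(G)\ge1/\bar v(G)$ and $e_\nu(K)\ge e_0(K)=4K/(K+1)^2$.

**Lemma 1.** *Let $\nu\in\{1,3,\infty\}$.*

*(a) If $e<e_\nu(K)$, there is $\psi\in\Psi$ such that $Q(\psi,F)\ge e/v$ for all $(v,F)\in\mathcal D_\nu$.*

*(b) If $\iota<I_\nu(G)$, there is $\psi\in\Psi$ such that $Q(\psi,F_\Pi)>\iota$ whenever $G_\Pi$ is sufficiently close to $G$.*

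*Proof.* The function $Q(\psi,F_\Pi)-e\,w(G_\Pi)$ is concave in $\psi$. It is affine and continuous in $\Pi$, which ranges over a compact convex set. By the minimax theorem [9] and (9),
$$\sup_\psi\min_\Pi\big[Q(\psi,F_\Pi)-e\,w(G_\Pi)\big]=\min_\Pi\big[I(F_\Pi)-e\,w(G_\Pi)\big]>0 .$$
Taking point masses for $\Pi$ gives (a).

The same argument for $Q(\psi,F_\Pi)$ on the set $\{\Pi:G_\Pi=G\}$ gives $\psi$ with $Q(\psi,F_\Pi)>\iota$ on that set. If $G_{\Pi_j}\to G$ and $Q(\psi,F_{\Pi_j})\le\iota$, a limit point of $(\Pi_j)$ would contradict this. ∎

The next lemma supplies nearly least favourable families whose variances equal their labels.

**Lemma 2.** *Let $\nu\in\{0,1,3,\infty\}$, let $G$ be a law on $[1,K]$, and let $\kappa>0$. There are a random element $\xi$, a label $v(\xi)\in[1,K]$, and laws $P_{\xi,t}$ defined for $t$ in a fixed neighbourhood of zero, such that:*

1. *$P_{\xi,t}$ is the shift by $t$ of a law in $\mathcal C_\nu$ with variance $v(\xi)$, and the integrals $\int e^{|x|}dP_{\xi,t}$ are uniformly bounded;*
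2. *the law of $v(\xi)$ is within $\kappa$ of $G$ in total variation;*
3. *the family $P_t=\mathbf EP_{\xi,t}$ is differentiable in quadratic mean at zero, with Fisher information $\iota\in(0,I_\nu(G)+\kappa]$.*

*Proof.* A shift family with finite Fisher information is differentiable in quadratic mean. For $\nu=\infty$, take $\xi=v\sim G$ and $P_{v,t}=\mathcal N(t,v)$.

Let $\nu=1$ or $3$. Let $\Pi$ attain $I_\nu(G)$, and let $p$ be the density of $F_\Pi$. For large $L$, put $\chi(x)=\cos^2(\pi x/2L)\mathbf 1_{|x|\le L}$. To each pair $(v,F)$ assign the measure
$$\tilde F=\chi F+\alpha\,\mathcal N(0,L^2),\qquad\alpha=\frac{\int(v-x^2)\chi\,dF}{L^2-v}.$$
Both $v-x^2$ and $\chi$ are nonincreasing in $|x|$. So Chebyshev's association inequality and $\operatorname{Var}F\le v$ give $\alpha\ge0$. Also $\alpha\le K/(L^2-K)$ and $\int(x^2-v)\,d\tilde F=0$. The mass of $\tilde F$ tends to one uniformly as $L\to\infty$.

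Normalize $\tilde F$, and reweight $\Pi$ in proportion to the mass of $\tilde F$. The new components belong to $\mathcal C_\nu$ and have variance exactly $v$. Their mixture is proportional to $\chi F_\Pi+\bar\alpha\,\mathcal N(0,L^2)$, where $\bar\alpha=\int\alpha\,d\Pi$. The functional $\int p'^2/p=4\int((\sqrt p)')^2$ is subadditive, and $I(\chi p)^{1/2}\le I(p)^{1/2}+\pi/L$. So for large $L$ the shifts of the new components have all the required properties.

Let $\nu=0$. Write $\varphi_v$ for the density of $\mathcal N(0,v)$, and put
$$p=\int\varphi_v\,dG(v),\qquad g(x)=\frac{x\mathbf 1_{|x|\le L}}{\int_{-L}^Ly^2p(y)\,dy},\qquad \alpha_v=1-\int xg\varphi_v\,dx .$$
Then $\int\alpha_v\,dG=0$. Choose bounded functions $\chi_1,\chi_2$ supported in $[-1,1]$, with $\chi_1$ odd, $\chi_2$ even, $\int\chi_2=0$ and $\int x\chi_1=\int x^2\chi_2=1$. Take $\xi=v\sim G$, and let $P_{v,t}$ have density
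$$\varphi_v(1+tg)+t\alpha_v\chi_1+t^2\chi_2 .$$
For small $t$ this is a probability density with mean $t$ and variance $v$. The mixture has density $p(1+tg)+t^2\chi_2$, which is differentiable in quadratic mean with score $g$. Its information is $(\int_{-L}^Ly^2p)^{-1}$, and this tends to $1/\bar v(G)$ as $L\to\infty$. ∎

**4.2.** *Proof of Theorem 1.* The estimators are equivariant under linear changes of the parameter, so assume $A_n=\mathrm{Id}$. Take arbitrary sequences of parameters and error laws as in the statement; this yields the uniformity. Define
$$S=\sum_i\phi(\varepsilon_i)\otimes z_i,\qquad J=\sum_i\mathbf E\phi'(\varepsilon_i)\otimes z_iz_i^\top,\qquad V=\mathrm{Id}+\operatorname{Cov}S,$$
$$\mathcal I_n=J^\top V^{-1}J,\qquad\zeta_n=\mathcal I_n^{-1}J^\top V^{-1}S .$$
By symmetry, $\mathbf E\phi(\varepsilon_i)=0$.

We first prove (5). For $u\in\mathbb R^d$ and $b\in\mathbb R^{m^2}$, completing the square gives
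$$u^\top\mathcal I_nu\ge2(b\otimes u)^\top Ju-(b\otimes u)^\top V(b\otimes u)=\sum_i(z_i^\top u)^2Q(b^\top\phi,F_i)-|b|^2|u|^2 .$$
Given $\psi\in\Psi$, let $m$ be so large that its support lies in $(-\pi m,\pi m)$. Take the Fourier coefficients
$$b_k=(\pi m)^{-1}\int\psi(x)\sin(kx/m)\,dx .$$
Parseval's identity gives $|b|^2=O(1/m)$. Three integrations by parts give $|b_k|\le Cm^2k^{-3}$, so that $\sum_{k>m^2}(1+k/m)|b_k|=O(1/m)$.

Thus $b^\top\phi$ and its derivative are uniformly within $O(1/m)$ of the $2\pi m$-periodic extension of $\psi$ and its derivative. Since $\mathbf P(|\varepsilon_i|>\pi m)\le K/m^2$, we obtain $Q(b^\top\phi,F_i)=Q(\psi,F_i)+O(1/m)$ uniformly. This proves (5).

By (5) and Lemma 1(a) with $\nu=1$, the matrices $\mathcal I_n^{-1}$ exist and are bounded for large $n$. The inequality $\operatorname{Cov}S\preceq V$ gives $\operatorname{Cov}\zeta_n\preceq\mathcal I_n^{-1}$. Since $|\phi^{(j)}|\le m^{j+1}$, each summand of $\zeta_n$ is bounded by a fixed power of $m$ times $\sqrt{\ell_n}$. By (3), this is $o(1)$.

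It remains to prove the expansion. By $(R_3)$ and a union bound, we may replace $\theta_n^*$ by an arbitrary nonrandom sequence $t\in B_n(R)$, with $R$ so large that also $\theta\in B_n(R)$. Put $u=\theta-t$, $h_i=\dot f_i(t)$ and $y_i=f_i(\theta)-f_i(t)$, so that $r_i=\varepsilon_i+y_i$. Write $\rho^2=\ell_n+\omega_n(R)$. Condition $(R_2)$ and integration along the segment from $t$ to $\theta$ give
$$\sum_i|h_i-z_i|^2\le\rho^2,\qquad\sum_i(y_i-z_i^\top u)^2\le|u|^2\rho^2. \tag{11}$$
Hence $\max_i(|h_i|+|y_i|)=O(\rho)$ and $\sum_i(|h_i|^2+y_i^2)=O(1)$.

Call a quantity *negligible* if its norm is $O_p(m^k\rho)$ for some fixed $k$. By Taylor's formula,
$$\hat S=\sum_i\phi(\varepsilon_i)\otimes h_i+\sum_i\phi'(\varepsilon_i)\otimes h_iy_i+O(m^3\rho).$$
The first sum differs from $S$ by a sum of independent centred vectors with second moment at most $m^2\rho^2$. In the second sum, replacing $h_iy_i$ by $z_iz_i^\top u$ costs $O(m^2\rho)$, by (11) and the Cauchy–Schwarz inequality. Replacing $\phi'(\varepsilon_i)$ by its mean then costs $O_p(m^2\rho)$, because $\sum|z_i|^4\le d\ell_n$. So $\hat S-S-Ju$ is negligible.

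In $\hat J$ and $\hat V$, replace in turn $r_i$ by $\varepsilon_i$, then $h_i$ by $z_i$, then each summand by its mean. The same bounds show that $\hat J-J$ and $\hat V-V$ are negligible.

Finally, $V^{-1}$ and $\mathcal I_n^{-1}$ are bounded, $\|J\|=O(m^2)$ and $|S|=O_p(m)$. By (3), the inverses in (4) exist with probability tending to one, and
$$\theta_n^{**}=t+\mathcal I_n^{-1}J^\top V^{-1}(S+Ju)+o_p(1)=\theta+\zeta_n+o_p(1).\qquad∎$$

**4.3.** *Proof of Theorem 2.* Assume again that $A_n=\mathrm{Id}$, and that $|c_n|=1$. Then $K^{-1}\mathrm{Id}\preceq W_n\preceq\mathrm{Id}$.

*Upper bounds.* Let $\nu\ne0$ and $0<e<e_\nu(K)$. By (5) and Lemma 1(a), $\mathcal I_n\succeq(e-o(1))W_n$. The truncated loss is bounded and Lipschitz, so Theorem 1 gives $\mathcal R_\nu(\theta^{**})\le1/e$.

For least squares, discretization and (11) give
$$\theta_n^{LS}-\theta=\sum_iz_i\varepsilon_i+o_p(1). \tag{12}$$
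Since $v\le K+1-K/v$ on $[1,K]$, the covariance of the sum is at most
$$(K+1)\mathrm{Id}-KW_n\preceq\frac{(K+1)^2}{4K}W_n^{-1}.$$

*Lower bound.* Let $G$ attain $e_\nu(K)$ and apply Lemma 2. Draw independent copies $\xi_i$ of $\xi$. For real $\tau$, put
$$\theta_\tau=\theta_0+\tau c_n,\qquad y_i(\tau)=f_i(\theta_\tau)-f_i(\theta_0).$$
Given the $\xi_i$, let the variables $X_i-f_i(\theta_0)$ be independent with laws $P_{\xi_i,y_i(\tau)}$. Conditionally, this is an admissible model (1) with parameter $\theta_\tau$ and variances $v(\xi_i)$. Unconditionally, these variables are independent with laws $P_{y_i(\tau)}$.

Put $a_i=z_i^\top c_n$. Then $\sum a_i^2=1$ and $\max|a_i|\to0$. As in (11), $\sum(y_i(\tau)-\tau a_i)^2\to0$. Under these conditions, differentiability in quadratic mean implies local asymptotic normality [21]: the log-likelihood ratio of $\tau$ to $0$ is
$$\tau N_n-\tau^2\iota/2+o_p(1),\qquad N_n\Rightarrow\mathcal N(0,\iota).$$
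The Hájek–Le Cam theorem [23, Theorem 3.11.5] then gives, for all $w,b>0$,
$$\lim_{R\to\infty}\liminf_{n\to\infty}\sup_{|\tau|\le R}\mathbf E_\tau\min\big\{b,\ w\,(c_n^\top(T_n-\theta_\tau))^2\big\}\ge\mathbf E\min\{b,\ w\chi_1^2/\iota\}. \tag{13}$$

Take $w=\mathbf E\,v(\xi)^{-1}$. The random matrix $W_n=\sum z_iz_i^\top/v(\xi_i)$ satisfies
$$\mathbf E|W_nc_n-wc_n|^2\le\sum_i|z_i|^2a_i^2\le\ell_n,\qquad\|W_n^{-1}\|\le K .$$
Therefore $c_n^\top W_n^{-1}c_n\to1/w$ in probability. So the factor $w$ on the left of (13) can be replaced by $1/c_n^\top W_n^{-1}c_n$.

An average over the $\xi_i$ does not exceed the supremum over admissible error laws. Letting $b\to\infty$, we get $\mathcal R_\nu(T)\ge w/\iota$. Now let $\kappa\to0$ in Lemma 2. This argument nowhere uses that $d$ is fixed. ∎

*Proof of Theorem 4.* In the construction just given, $G_n$ converges weakly in probability to the law of $v(\xi)$, because $\sum z_i^4\le\ell_n$. That law can be made arbitrarily close to $G$. So (13) with $w=1$ gives $\mathcal R_{\nu,G}(T)\ge1/I_\nu(G)$.

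For $\nu\ne0$, the matching upper bound follows from Theorem 1 and Lemma 1(b), applied to $\Pi=\sum_iz_i^2\delta_{(\sigma_i^2,F_i)}$. By (12), the risk of least squares is at most $\bar v(G)$. Normal errors show that it equals $\bar v(G)$.

It remains to decide when $I_\nu(G)=1/\bar v$, where $\bar v=\bar v(G)$ and $\nu\neq0$. By (10), this happens exactly when $F_\Pi=\mathcal N(0,\bar v)$ for some $\Pi$ with $G_\Pi=G$. In that case $\operatorname{Var}F=v$ for $\Pi$-almost all pairs. For $\nu=\infty$, comparison of fourth moments shows that $G$ must be a point mass.

For $\nu=1,3$, every law in $\mathcal C_\nu$ has a representation
$$\varepsilon=\sqrt Y\,U_\nu,\qquad \operatorname{Var}\varepsilon=\mathbf EY. \tag{14}$$
Here $Y\ge0$ is independent of $U_\nu$, the variable $U_1$ is a random sign, and $U_3$ is uniform on $[-\sqrt3,\sqrt3]$. The law of $Y$ is unique, and the correspondence preserves mixtures. For $\nu=3$ this is Khinchin's theorem. In that case, if $\varepsilon$ has an absolutely continuous density $p$, then $\sqrt{3Y}$ has density $2s|p'(s)|$ for $s>0$.

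In both cases $\mathcal N(0,\bar v)$ corresponds to $Y=\bar v\chi^2_\nu/\nu$. So the required $\Pi$ exists if and only if this $Y$ can be coupled with a variable $V\sim G$ in such a way that $\mathbf E(Y\mid V)=V$. Such a coupling exists if and only if $V$ is smaller than $Y$ in the convex order. For equal means, this is equivalent to (7); see [20, §3.A]. ∎

**4.4.** The constant $\gamma$ comes from the following inequality.

**Lemma 3.** *There is $\mu\in(0,2)$ such that every absolutely continuous $p\ge0$ with $\int(1+x^2)p<\infty$ satisfies*
$$\gamma\,p(0)\le\int\frac{p'^2}{p}+\mu^2\int(x^2-1)\,p. \tag{15}$$
*There is a symmetric unimodal Lipschitz density $p_*$ with variance $1$ and $I(p_*)=\gamma p_*(0)$.*

*Proof.* For $0<s<1/4$, put $\mu_s=2-8s$ and
$$D_s(z)=e^{-z^2/4}\int_0^\infty t^{2s-1}e^{-zt-t^2/2}dt,\qquad u_s(x)=D_s(\sqrt{\mu_s}\,|x|).$$
The function $D_s$ is positive and decreasing on $[0,\infty)$. Integration by parts gives $D_s''=(z^2/4+2s-1/2)D_s$.

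The odd function $\psi=-2u_s'/u_s$ is $O(1+|x|)$ and satisfies
$$\psi^2-2\psi'=\mu_s^2(x^2-1)\quad(x\ne0),\qquad4\psi(0+)=\gamma_s:=16\sqrt{1-4s}\ \frac{\Gamma(s+1/2)}{\Gamma(s)} .$$
Assume $\int p'^2/p<\infty$ and integrate by parts on each half-line. The terms at infinity vanish along suitable sequences, because $\int x^2p<\infty$. We obtain
$$0\le\int(p'/p+\psi)^2p=\int\frac{p'^2}p+\mu_s^2\int(x^2-1)p-\gamma_sp(0). \tag{16}$$
Equality holds when $p$ is proportional to $u_s^2$.

The function $\gamma_s$ tends to zero at both endpoints, so it has an interior maximizer $s_*$. Taking $s=s_*$ gives (15). Let $p_*$ be the density proportional to $u_{s_*}^2$. For $p=p_*$, the right side of (16) is nonnegative for all $s$ and vanishes at $s_*$, so its derivative vanishes there. The derivative of $\gamma_s$ is zero at $s_*$, while that of $\mu_s^2$ is not. Hence $\int(x^2-1)p_*=0$, and $I(p_*)=\gamma p_*(0)$. ∎

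*Proof of Theorem 3.* (a) The inequalities follow from the inclusions of the classes and from (10). The minimum in (6) is attained. So $e_\nu(K)=e_0(K)$ holds if and only if $I_\nu(G)=1/\bar v(G)$ for $G=(\delta_1+\delta_K)/2$. By the criterion proved in §4.3 and by (8) with $u=1/2$, this means $1/(K+1)\ge L_\nu(1/2)$ for $\nu=1,3$. For $\nu=\infty$ it means $K=1$.

(b) The ratio in (6) is invariant under changes of scale. We therefore let the labels range over $[\delta^2,1]$, where $\delta=K^{-1/2}$. For $a\ge1$, put
$$\Phi_a(y)=1+\frac{1-y}{a}\quad(0\le y\le a),\qquad\Phi_a(y)=\frac1y\quad(y\ge a).$$
This function is convex and decreasing, and $\Phi_a(y)\ge1/y$ for $y\ge1$.

Let $\nu=1$ or $3$, and let $\Pi$ be any mixing measure with $I:=I(F_\Pi)<\infty$. Let $p$ be the density of $F_\Pi$, and put $w=w(G_\Pi)$. Jensen's inequality, applied to each component in the representation (14), gives
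$$w\le\delta^{-2}\,\mathbf E\,\Phi_a(Y/\delta^2), \tag{17}$$
where $Y$ corresponds to $F_\Pi$. Since $\int x^2p\le1$, we have $I\ge1$. The Cauchy–Schwarz inequality then gives
$$\sup p\le\tfrac12\int|p'|\le\tfrac12\sqrt I\le\tfrac12I,\qquad|p(x)-p(0)|\le I\min\{1,\sqrt{|x|}\}. \tag{18}$$
In the two lower bounds below, all $o(1)$ terms are uniform in $\Pi$ as $\delta\to0$.

*Lower bound for $e_1$.* We have $\int_{\mathbb R}\Phi_3(t^2)\,dt=8/\sqrt3$. By (17), (18), dominated convergence and (15),
$$\delta w\le\int\Phi_3(t^2)p(\delta t)\,dt\le\frac8{\sqrt3}\,p(0)+o(1)I\le\Big(\frac8{\sqrt3\,\gamma}+o(1)\Big)I .$$

*Upper bound for $e_1$.* Decompose $p_*$ into symmetric components as follows.

- Its restriction to $|x|\le\sqrt3\delta$ is one component, with label $\delta^2$. Its variance is at most $\delta^2$ because $p_*$ is unimodal.
- For $\sqrt3\delta<|x|\le\sqrt\delta$, use the two-point laws on $\{\pm x\}$, with labels $x^2$.
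- The remainder is one component, labelled by its variance, which is $1+o(1)$.

For this decomposition,
$$\delta w=\big(2\sqrt3+2/\sqrt3+o(1)\big)p_*(0),\qquad I=\gamma p_*(0).$$
The ratio of the extreme labels is $(1+o(1))\delta^{-2}$. Since $e_1$ is nonincreasing, we get $\limsup K^{1/2}e_1(K)\le\sqrt3\gamma/8$.

*Lower bound for $e_3$.* Put $g_a(t)=2t\,\Phi_a(t^2/3)$. Direct integration gives $\int_0^\infty g_a^2=\beta(a)$. The equation $\beta'(a)=0$ is $6a^2+7a-35=0$, whose positive root is $a_*>1$. Write $g=g_{a_*}$. Inequality (17) becomes
$$w\le\delta^{-1}\int_0^\infty g(s/\delta)\,|p'(s)|\,ds .$$

Put $r=\delta^{1/4}$. Split $I=I_{\rm in}+I_{\rm out}$ into the integrals over $|x|\le r$ and $|x|>r$. For small $\delta$ and $s>r$ we have $\delta^{-1}g(s/\delta)=6/s$. This range therefore contributes at most $6p(r)/r\le3I/r$. On $[0,r]$, use the Cauchy–Schwarz inequality and $p\le p(0)$. Together these give
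$$\sqrt\delta\,w\le\big(\beta\,p(0)\,I_{\rm in}/2\big)^{1/2}+o(1)I. \tag{19}$$

Apply (15) to the function $p(|x|+r)$. Its second moment is at most $1$, and its mass is at least $1-2rp(0)$. Hence $\gamma p(r)\le I_{\rm out}+8rp(0)$. By (18), it follows that $\gamma p(0)\le I_{\rm out}+o(1)I$. Since $I_{\rm in}I_{\rm out}\le I^2/4$, inequality (19) yields
$$\sqrt\delta\,w\le\Big(\sqrt{\beta/(8\gamma)}+o(1)\Big)I .$$

*Upper bound for $e_3$.* Fix $L>\sqrt{3a_*}$ and $\tau>0$, and put $\beta_L=\int_0^Lg^2$. Let $q$ be the continuous even function that vanishes for $|x|\ge L\delta$ and satisfies
$$-q'(s)=\tau\delta^{-1/2}g(s/\delta),\qquad0<s<L\delta .$$
Then $\sup q=O(\sqrt\delta)$. Put $p=(1-\int q)p_*+q$. On $[-L\delta,L\delta]$ we have $p=p_*(0)+o(1)$ and $p'=q'+O(1)$. Hence
$$I(p)\to\gamma p_*(0)+2\tau^2\beta_L/p_*(0).$$

Give the component $p_*$ the label $1$. The function $q$ is a mixture of uniform densities on $[-s,s]$, with weights $2s|q'(s)|\,ds$. Merge those with $s\le\sqrt{3a_*}\,\delta$ into one component. Its variance is exactly $\delta^2$. Indeed, differentiation under the integral sign shows that the equation $\beta'(a_*)=0$ reads
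$$\int_0^{\sqrt{3a_*}}(t^2/3-1)\,t\,g(t)\,dt=0 .$$
Label this component, and each remaining uniform law, by its variance.

The function $\Phi_{a_*}$ is affine on $[0,a_*]$ and equals $1$ at $1$. So (17) is an equality for all components of $q$, and
$$w\ge\delta^{-1}\int_0^{L\delta}g(s/\delta)|q'(s)|\,ds=\tau\beta_L\delta^{-1/2}.$$
Minimizing the resulting bound on $I(p)/w$ over $\tau$ gives $\limsup K^{1/4}e_3(K)\le\sqrt{8\gamma/\beta_L}$. Now let $L\to\infty$.

*Normal errors.* The lower bound follows from $e_\infty\ge e_3$. For the upper bound, take $p=(1-\alpha)\varphi_1+\alpha\varphi_{\delta^2}$ with $\alpha=\tau\delta^{3/2}$. Then $w\ge\tau\delta^{-1/2}$ and
$$I(p)\le\int\frac{p'^2}{(1-\alpha)\varphi_1}=1+\alpha+\frac{\tau^2}{1-\alpha}\int\frac{\varphi_1'(t)^2}{\varphi_1(\delta t)}\,dt\ \to\ 1+2^{-3/2}\tau^2 .$$
The choice $\tau=2^{3/4}$ gives $\limsup K^{1/4}e_\infty(K)\le2^{1/4}$. ∎

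**4.5.** *Proof of Theorem 5.* Assume $Z^\top Z=\mathrm{Id}$, so that $W_n^{-1}\succeq\mathrm{Id}$. Choose $e'\in(e,e_\nu(K))$, take $\psi$ from Lemma 1(a) for $e'$, and put $\eta=1/\sup|\psi'|$. Define
$$\bar D=\operatorname{diag}\big(\mathbf E\psi'(\varepsilon_i)\big),\qquad J=Z^\top\bar DZ,\qquad V=\operatorname{Cov}\big(Z^\top\psi(\varepsilon)\big),\qquad P=\mathrm{Id}-\eta J .$$
Lemma 1(a) gives $2J-V\succeq e'W_n$. Therefore $\|P\|\le1-\eta e'/(2K)$ and
$$J^{-1}VJ^{-1}\preceq2J^{-1}-e'J^{-1}W_nJ^{-1}\preceq(e'W_n)^{-1}. \tag{20}$$

The vector $\Delta_t=Z(\theta^{(t)}-\theta)$ is a function of the error vector $x=\varepsilon$ alone:
$$\Delta_0=Hx,\qquad\Delta_{t+1}=\Delta_t+\eta H\psi(x-\Delta_t).$$
This function is odd, so $\theta^{(k)}$ is unbiased. Put $\rho_t=\psi(x-\Delta_t)-\psi(x)+\bar D\Delta_t$, which is also odd. The recursion gives
$$\theta^{(k)}-\theta=P^kZ^\top\varepsilon+(\mathrm{Id}-P^k)J^{-1}Z^\top\psi(\varepsilon)+\eta\sum_{t<k}P^{k-1-t}Z^\top\rho_t .$$
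By (20), we can choose $k=k(\nu,K,e)$ so that the sum of the first two terms has covariance at most $W_n^{-1}/e$. It is thus enough to prove that
$$\mathbf E(a^\top\rho_t)^2\le C\ell|a|^2\qquad(a\in\mathbb R^n,\ t<k). \tag{21}$$
From here on, constants depend only on $\nu,K,e,B$.

*A variance inequality.* For a Lipschitz function $R$ on $\mathbb R^n$, let $\partial_{j,s}R(x)$ be its increment when $s$ is added to $x_j$. Put
$$\|R\|_{x,q}^2=\sum_j\sup_s\frac{(\partial_{j,s}R(x))^2}{(1+|s|)^{2q}} .$$
For odd $R$ and $q\le k+1$ we claim that
$$\mathbf ER(\varepsilon)^2\le C\,\mathbf E\|R\|_{\varepsilon,q}^2. \tag{22}$$
By the Efron–Stein inequality, the left side is at most $\sum_j\mathbf E\operatorname{Var}_jR$, where $\operatorname{Var}_j$ is the variance over the $j$-th coordinate. The quantity $\operatorname{Var}_jR$ does not depend on $\varepsilon_j$. For each value of $\varepsilon_j$, it is at most the mean of $(\partial_{j,\varepsilon_j'-\varepsilon_j}R(\varepsilon))^2$ over an independent copy $\varepsilon_j'$. Average this bound over the event $\{\varepsilon_j^2\le2K\}$, which has probability at least $1/2$. The moment condition on $\varepsilon_j'$ then gives (22).

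*Increments of the iterates.* The columns of $H$ have norm at most $\sqrt\ell$, and $\psi$ is Lipschitz. So induction on $t$ gives
$$|\partial_{j,s}\Delta_t|\le C\sqrt\ell\,|s|. \tag{23}$$
Fix $x$, and write $r=x-\Delta_t(x)$, $D=\operatorname{diag}\psi'(r_i)$ and $y=\partial_{j,s}\Delta_t(x)$. Taylor's formula gives
$$\partial_{j,s}\big[a^\top\psi(x-\Delta_t)\big]=a_j\big[\psi(r_j+s-y_j)-\psi(r_j-y_j)\big]-(Da)^\top y+E_{j,s}, \tag{24}$$
where $|E_{j,s}|\le C\sum_i|a_i|y_i^2$. By the Cauchy–Schwarz inequality and (23),
$$E_{j,s}^2\le C\ell s^2\sum_ia_i^2y_i^2 .$$

We now prove by induction that, for all $x$ and $a$ and all $t\le k$,
$$\|a^\top\Delta_t\|_{x,t+1}\le C|Ha|. \tag{25}$$
For $t=0$ this is immediate. Suppose that it holds for some $t$. Applied to the coordinate vectors, it gives $\|\Delta_{t,i}\|^2_{x,t+1}\le C\ell$, and so
$$\sum_j\sup_s\frac{E_{j,s}^2}{(1+|s|)^{2t+4}}\le C\ell^2|a|^2. \tag{26}$$
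The first term in (24) is at most $C|a_j|$ in absolute value. The second is controlled by (25), applied at the fixed point $x$ to the fixed vector $Da$. Hence $\|a^\top\psi(x-\Delta_t)\|_{x,t+2}\le C|a|$. Replacing $a$ by $Ha$ in this bound proves (25) for $t+1$.

In particular, (22) and (25) give $\mathbf E\Delta_{t,i}^2\le C\ell$.

*The remainder.* Subtract the increments of $a^\top\psi(x)-a^\top\bar D\Delta_t$ from (24). The first term becomes $O(|a_j|(|\Delta_{t,j}|+|y_j|))$, and the second becomes $-((D-\bar D)a)^\top y$. By (23), (25) and (26),
$$\|a^\top\rho_t\|^2_{x,t+2}\le C\Big(\sum_ja_j^2\Delta_{t,j}^2+|H(D-\bar D)a|^2+\ell|a|^2\Big).$$
Now set $x=\varepsilon$. Since $\psi'$ is Lipschitz and the errors are independent,
$$\mathbf E|H(D-\bar D)a|^2\le2\sum_ia_i^2H_{ii}\operatorname{Var}\psi'(\varepsilon_i)+C\sum_ia_i^2\,\mathbf E\Delta_{t,i}^2\le C\ell|a|^2 .$$
Together with (22), these bounds prove (21). ∎
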